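\documentclass[10pt,a4paper]{article}
\usepackage[margin=3.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Xb}{\overline X}
\newcommand{\Sb}{\overline S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\Bn}{\mathbb B_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}

\title{\Large\bf An elementary proof of the characterizations of robust isolated calmness under spectral norm regularization}
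\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Chen and Zhang characterized the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) mapping of a spectral norm regularized convex program. Their criteria combine the second-order sufficient conditions (SOSC) and the strict Robinson constraint qualifications (SRCQ) of the primal and dual problems. We give a short, self-contained proof in which the second-order terms are never computed. Their zero sets are found from the Fenchel-Young inequality and two upper estimates for a matrix norm along a line. One-dimensional examples show that the printed theorem needs two corrections: one auxiliary item must be removed, and the criteria involving the dual SRCQ need a Hessian condition that the original proof uses without assuming it. We prove everything else, without Robinson's constraint qualification, and also give a version that needs no Hessian condition.

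\medskip
\noindent{\bf MSC codes:} 90C25, 90C31, 65K10
\end{abstract}

\section{Introduction}

We study the convex program
\begin{equation}\label{p}
\begin{array}{cl}
\min\limits_{X\in\Re^{m\times n}} & h(\cQ X)+\ip CX+\theta(X)\\
{\rm s.t.} & \cB X-b\in\cP,
\end{array}
\end{equation}
in which $\theta:=\|\cdot\|_2$ is the spectral norm. The data are linear maps $\cQ:\Re^{m\times n}\to\Re^d$ and $\cB:\Re^{m\times n}\to\Re^l$, a matrix $C$, a vector $b$, a polyhedral convex cone $\cP\subseteq\Re^l$, and a twice continuously differentiable, strictly convex function $h:\Re^d\to\Re$. (For a finite function, strict and essentially strict convexity coincide.) The computation of the Chebyshev polynomials of a matrix \cite{TT1998} is a classical instance.

The isolated calmness of the KKT mapping (ICKKTM) is an error bound, and it yields linear convergence of primal-dual algorithms \cite{HSZ2018}. Ding, Sun and Zhang \cite{DSZ2017} showed for $\cC^2$-cone reducible conic programs that its robust form amounts to the SOSC together with the SRCQ. In convex problems, a second-order condition can often be exchanged for a constraint qualification of the dual problem. Such exchanges were found for semidefinite programs in \cite{CS2008,HSZ2015}, for the nuclear norm by Cui and Sun \cite{CS2018}, and for $\cC^2$-cone reducible composite problems by Wang and Tang \cite{WT2025}.

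For problem \eqref{p}, the resulting list of characterizations is the main theorem of Yin, Chen and Zhang \cite[Theorem 4.4]{YCZ}. Their proof draws on explicit formulas for the critical cones and the ``sigma terms'' \cite{Ding2017}, on second-order derivatives of singular values \cite{ZZX2013}, on derivatives of spectral operators \cite{DSST2018}, and on the conic theory of \cite{DSZ2017}. The work closest in spirit to ours is that of Nghia and Pham \cite{NP2026}, who treat general convex regularizers by tangent cone conditions of the same form as \eqref{ND} and \eqref{NP} below. They assume quadratic growth of the regularizer and of its conjugate, which for spectral functions is a theorem of Cui, Ding and Zhao \cite{CDZ2017}, and they argue through metric subregularity and graphical derivatives. To pass from tangent cone conditions to the two SOSCs, one still has to analyze the sigma terms.

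Our proof needs none of this theory. It starts from two \emph{upper} estimates, obtained by completing a square and by the triangle inequality (Proposition \ref{upper}). The Fenchel-Young inequality turns an upper estimate for a function into a lower estimate for its conjugate, and this replaces quadratic growth. The same estimates produce curves along which the sigma terms visibly vanish, and this replaces the explicit formulas. Robustness comes from Brouwer's fixed point theorem. Beyond that theorem, we use only textbook convex analysis and the classical description of $\partial\theta$.

As printed, \cite[Theorem 4.4]{YCZ} asserts the equivalence of six statements (a)--(f), and it is false in two respects. (All references to \cite{YCZ} are to the arXiv version.) First, statement (b), which involves a modified critical cone, neither implies nor follows from the ICKKTM. Second, (e) and (f) need not imply the ICKKTM when the Hessian of $h$ is singular, which strict convexity does not exclude. Remark \ref{examples} gives counterexamples. Theorem \ref{main} proves the equivalence of (a), (c), (d), (e) and (f) under exactly the property of the Hessian that is used in \cite{YCZ}, and shows what holds without it.

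Section 2 collects the convex analysis that we need. Section 3 contains all the matrix analysis. Section 4 proves the two exchanges between SOSC and SRCQ and then the main theorem, and Section 5 concludes. Our matrix notation is the following.
\begin{itemize}
\item $\ip XS:=\tr(X^TS)$, and $\|\cdot\|$ is the Euclidean norm of a vector or a matrix.
\item $\|\cdot\|_*$ is the nuclear norm and $\Bn$ is its closed unit ball.
\item $Y\succeq0$ means that $Y$ is symmetric and positive semidefinite.
\item A compact SVD is a singular value decomposition that keeps only the positive singular values. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\downarrow0$.
\end{itemize}

\section{Notation and Preliminaries}

For a closed convex set $K$ in a Euclidean space, $\delta_K$, $\Pi_K$, $\cT_K$ and $\cN_K$ denote its indicator function, projection, tangent cone and normal cone. The polar of a cone $K$ is $K^\circ$. A convex cone is the whole space if and only if its polar is $\{0\}$.

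\begin{definition}[\cite{DSZ2017}]
A set-valued mapping $\mathcal G$ with $\bar z\in\mathcal G(0)$ is isolated calm at the origin for $\bar z$ if, for some $\kappa>0$ and some neighborhoods $\mathcal U$ of $0$ and $\cV$ of $\bar z$, one has $\|z-\bar z\|\le\kappa\|r\|$ whenever $r\in\mathcal U$ and $z\in\mathcal G(r)\cap\cV$. It is robustly isolated calm if, in addition, $\mathcal G(r)\cap\cV\ne\emptyset$ for all $r\in\mathcal U$.
\end{definition}

Let $g$ be a closed proper convex function with conjugate $g^*$. Fix a pair $(x,s)$ with $s\in\partial g(x)$, or equivalently $x\in\partial g^*(s)$. Objects attached to $g$ are taken at $(x,s)$, and objects attached to $g^*$ at $(s,x)$. Define the nonnegative \emph{gaps}
\[
\Delta_g(D):=g(x+D)-g(x)-\ip sD,\qquad \Delta_{g^*}(Z):=g^*(s+Z)-g^*(s)-\ip xZ .
\]
Since $g(x)+g^*(s)=\ip xs$, the Fenchel-Young inequality \cite[Theorem 23.5]{Roc70} becomes
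\begin{equation}\label{FY}
\Delta_g(D)+\Delta_{g^*}(Z)\ge\ip DZ,\quad\text{with equality if and only if } s+Z\in\partial g(x+D).
\end{equation}
In particular, $\Delta_g(D)=0$ if and only if $x+D\in\partial g^*(s)$.

The directional epiderivative $g^\downarrow(x;D):=\liminf_{t\downarrow0,\,D'\to D}\,[g(x+tD')-g(x)]/t$ defines the critical cone
\begin{equation}\label{crit}
\cC_g:=\{D\mid g^\downarrow(x;D)=\ip sD\}=\Big\{D\ \Big|\ \liminf_{t\downarrow0,\,D'\to D}\Delta_g(tD')/t=0\Big\}.
\end{equation}
The function $g^\downarrow(x;\cdot)$ is the support function of $\partial g(x)$ \cite[Theorem 8.30]{RW98}, so $\cC_g=\cN_{\partial g(x)}(s)$. Applying this to $g^*$ and taking polars, we get
\begin{equation}\label{polar}
\cC_{g^*}^\circ=\cT_{\partial g^*(s)}(x)\subseteq\cC_g ,
\end{equation}
where the inclusion holds because $\Delta_g$ vanishes on $\partial g^*(s)-x$.

For $D\in\cC_g$, the sigma term is the conjugate, evaluated at $s$, of the lower second-order epiderivative
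\[
W\mapsto\liminf_{t\downarrow0,\,W'\to W}\frac{g(x+tD+\frac12t^2W')-g(x)-t\,g^\downarrow(x;D)}{\frac12t^2}.
\]
We write $\Gamma_g(D)$ for the negative of the sigma term. As $g^\downarrow(x;D)=\ip sD$, this means
\begin{equation}\label{Gamma}
\Gamma_g(D)=\inf_W\ \liminf_{t\downarrow0,\,W'\to W}\frac{\Delta_g(tD+\frac12t^2W')}{\frac12t^2}\ \in[0,+\infty].
\end{equation}

For $g=\delta_\cP$ and $g^*=\delta_{\cP^\circ}$ we use the subscripts $\cP$ and $\cP^\circ$. Here $\cC_\cP=\cT_\cP(x)\cap s^\perp$ and $\cC_{\cP^\circ}=\cT_{\cP^\circ}(s)\cap x^\perp$. Tangent directions to a polyhedron are feasible directions, so for small $t>0$
\begin{equation}\label{poly}
\xi\in\cC_\cP\ \Rightarrow\ s\in\cN_\cP(x+t\xi),\qquad \eta\in\cC_{\cP^\circ}\ \Rightarrow\ s+t\eta\in\cN_\cP(x).
\end{equation}
The inclusion in \eqref{polar} is therefore an equality in this case: $\cC_\cP$ and $\cC_{\cP^\circ}$ are polar to each other.

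\section{Variational Analysis of the Spectral Norm and Its Conjugate}

Fix $\Sb\in\partial\theta(\Xb)$. Since $\theta^*=\delta_{\Bn}$, we have $\cC_{\theta^*}=\cT_{\Bn}(\Sb)\cap\Xb^\perp$ and
\begin{align*}
\cA&:=\partial\theta^*(\Sb)=\cN_{\Bn}(\Sb)=\{X\mid\ip\Sb X=\|X\|_2\},\\
\cE&:=\partial\theta(\Xb)=\{S\in\Bn\mid\ip S\Xb=\|\Xb\|_2\}.
\end{align*}
If $\Xb=0$, then $\cE=\Bn$. Otherwise, let $U_1$ and $V_1$ consist of the left and right singular vectors that belong to the largest singular value in an SVD of $\Xb$. Then \cite{Watson1992}
\begin{equation}\label{watson}
\cE=\{U_1YV_1^T\mid Y\succeq0,\ \tr Y=1\}.
\end{equation}
Let $\Sb=\sum_i\sigma_iu_iv_i^T$ be a compact SVD, and let $U$ and $V$ have the columns $u_i$ and $v_i$.

The next two estimates are familiar from the perturbation theory of singular values. We prove them directly.

\begin{proposition}\label{upper}
{\rm(i)} If $D\in\cC_\theta$, then $\Delta_\theta(tD)=\|\Xb+tD\|_2-\ip\Sb{\Xb+tD}=O(t^2)$.

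{\rm(ii)} If $Z\in\cC_{\theta^*}$, then $\|\Sb+tZ\|_*\le1+O(t^2)$.
\end{proposition}

\begin{proof}
(i) Put $\lambda:=\|\Xb\|_2$ and $\tau:=\ip\Sb D$. The hypothesis $D\in\cN_\cE(\Sb)$ says that $\ip SD\le\tau$ for all $S\in\cE$. If $\lambda=0$, this gives $\|D\|_2\le\tau$, so $\Delta_\theta(tD)=0$.

Let $\lambda>0$. Write a unit vector $a\in\Re^n$ as $a_0+a_1$, where $a_0$ is its projection onto $\ker(\lambda^2I-\Xb^T\Xb)$. Then $\|\Xb a\|^2\le\lambda^2-\gamma\|a_1\|^2$ for some $\gamma>0$ independent of $a$. The quadratic form $q(a):=\ip{\Xb a}{Da}-\lambda\tau\|a\|^2$ satisfies $q(a_0)\le0$, because $\Xb a_0a_0^T/(\lambda\|a_0\|^2)\in\cE$ when $a_0\neq0$. Hence $q(a)\le L\|a_1\|$, where $L$ is a Lipschitz constant of $q$ on the unit ball, and
\begin{align*}
\|(\Xb+tD)a\|^2&\le\lambda^2+2t\lambda\tau+\big(2tL\|a_1\|-\gamma\|a_1\|^2\big)+t^2\|D\|_2^2\\
&\le(\lambda+t\tau)^2+t^2\big(L^2/\gamma+\|D\|_2^2\big).
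\end{align*}
Maximizing over $a$ and taking square roots gives $\|\Xb+tD\|_2\le\lambda+t\tau+O(t^2)$.

(ii) The case $\|\Sb\|_*<1$ is trivial, so let $\sum_i\sigma_i=1$. Put $Z_0:=(I-UU^T)Z(I-VV^T)$, $u_i':=Zv_i/\sigma_i$ and $v_i':=(I-VV^T)Z^Tu_i/\sigma_i$. Since $Z=ZVV^T+UU^TZ(I-VV^T)+Z_0$,
\[
\Sb+tZ=\sum_i\sigma_i(u_i+tu_i')(v_i+tv_i')^T+tZ_0+O(t^2).
\]
Here $\|u_i+tu_i'\|=1+t\,u_i^TZv_i/\sigma_i+O(t^2)$ and $\|v_i+tv_i'\|=1+O(t^2)$. By the triangle inequality,
\[
\|\Sb+tZ\|_*\le1+t\big(\ip{UV^T}Z+\|Z_0\|_*\big)+O(t^2).
\]
Take a compact SVD $Z_0=U_0\Sigma_0V_0^T$, so that $U^TU_0=0$ and $V^TV_0=0$. The coefficient of $t$ equals $\ip XZ$ for $X:=UV^T+U_0V_0^T$. Since $\|X\|_2=1=\ip\Sb X$, we have $X\in\cN_{\Bn}(\Sb)$, and therefore $\ip XZ\le0$.
\end{proof}

The following dichotomy is the heart of the paper.

\begin{proposition}\label{key}
Let $(g,x,s)$ be either $(\theta,\Xb,\Sb)$ or $(\theta^*,\Sb,\Xb)$, and let $D\in\Re^{m\times n}$.
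\begin{itemize}
\item[\rm(i)] If $D\notin\cC_{g^*}^\circ$, then $\liminf_{t\downarrow0,\,D'\to D}\Delta_g(tD')/t^2>0$.
\item[\rm(ii)] If $D\in\cC_{g^*}^\circ$, then there are points $x(t)\in\partial g^*(s)$ with $x(t)=x+tD+O(t^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Choose $Z\in\cC_{g^*}$ with $\ip DZ>0$. There are $Z(t)\to Z$ and $L>0$ such that $\Delta_{g^*}(tZ(t))\le Lt^2$ for small $t$. Indeed, if $g^*=\theta$, then $Z(t):=Z$ works by Proposition \ref{upper}(i). If $g^*=\theta^*$, define $Z(t)$ by
\[
\Sb+tZ(t):=\frac{\Sb+tZ}{\max\{1,\|\Sb+tZ\|_*\}}\in\Bn .
\]
Proposition \ref{upper}(ii) gives $Z(t)=Z+O(t)$, and $\ip\Xb Z=0$, so $\Delta_{\theta^*}(tZ(t))=-t\ip\Xb{Z(t)}=O(t^2)$.

Now fix $\varepsilon>0$ and apply \eqref{FY} to $tD'$ and $\varepsilon tZ(\varepsilon t)$:
\[
\Delta_g(tD')/t^2\ge\varepsilon\ip{D'}{Z(\varepsilon t)}-L\varepsilon^2 .
\]
The right side tends to $\varepsilon\ip DZ-L\varepsilon^2$, which is positive if $\varepsilon$ is small.

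(ii) By \eqref{polar}, $D\in\cC_g$, and the line $x+tD$ lies in the affine hull of $\partial g^*(s)$.

Let $g=\theta$ and $X_t:=\Xb+tD$. If $\|\Sb\|_*<1$, then $\cA=\{0\}$ and $D=0$, so assume $\sum_i\sigma_i=1$. For $X\in\cA$, the equation $\sum_i\sigma_iu_i^TXv_i=\|X\|_2$ forces $u_i^TXv_i=\|X\|_2$ for every $i$. The equality case of the Cauchy-Schwarz inequality then gives $XV=\ip\Sb XU$ and $X^TU=\ip\Sb XV$. These equations are linear in $X$, so they also hold for $X_t$. Thus
\[
X_t=\ip\Sb{X_t}\,UV^T+R_t,\qquad R_tV=0,\quad U^TR_t=0 .
\]
Set $x(t):=\|X_t\|_2\,UV^T+R_t$. As $\|R_t\|_2\le\|X_t\|_2$, we have $\|x(t)\|_2=\|X_t\|_2=\ip\Sb{x(t)}$, so $x(t)\in\cA$. Moreover $x(t)-X_t=\Delta_\theta(tD)\,UV^T=O(t^2)$ by Proposition \ref{upper}(i).

Let $g=\theta^*$ and $S_t:=\Sb+tD$, so that $\|S_t\|_*\le1+O(t^2)$ by Proposition \ref{upper}(ii). If $\Xb=0$, take $x(t):=S_t/\max\{1,\|S_t\|_*\}$. Otherwise \eqref{watson} gives $S_t=U_1Y_tV_1^T$ with $Y_t$ symmetric and of trace one. Split $Y_t=Y_t^+-Y_t^-$ into its positive and negative parts. Then $2\tr Y_t^-=\|S_t\|_*-1$, so $Y_t^-=O(t^2)$, and we take $x(t):=U_1Y_t^+V_1^T/\tr Y_t^+\in\cE$.
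\end{proof}

\begin{proposition}\label{zeros}
For $g=\theta$ and for $g=\theta^*$, we have $\{D\in\cC_g\mid\Gamma_g(D)=0\}=\cC_{g^*}^\circ$.
\end{proposition}

\begin{proof}
If $D\in\cC_g\setminus\cC_{g^*}^\circ$, every lower limit in \eqref{Gamma} is at least twice the one in Proposition \ref{key}(i), so $\Gamma_g(D)>0$. If $D\in\cC_{g^*}^\circ$, then $D\in\cC_g$ by \eqref{polar}, and Proposition \ref{key}(ii) gives bounded $W(t)$ with $\Delta_g(tD+\frac12t^2W(t))=0$. Taking for $W$ in \eqref{Gamma} a cluster point of $W(t)$ as $t\downarrow0$, we get $\Gamma_g(D)=0$.
\end{proof}

\begin{remark}
The conclusion of Proposition \ref{key}(i) is known for functions with quadratic growth; see \cite{FNP2023} and \cite[Theorem 3.3]{NP2026}. The argument above is an elementary form of one half of the conjugacy between second subderivatives \cite[Theorem 13.21]{RW98}.
\end{remark}

\section{The Robust ICKKTM}

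The dual of \eqref{p} is
\begin{equation}\label{d}
\begin{array}{cl}
\max\limits_{y,w,S} & -\ip by-h^*(w)\\
{\rm s.t.} & \cB^*y+\cQ^*w+S+C=0,\quad y\in\cP^\circ,\quad S\in\Bn .
\end{array}
\end{equation}
Throughout this section, $\bar z=(\Xb,\bar y,\Sb)$ is any solution of the KKT system
\begin{equation}\label{kkt}
\cQ^*\nabla h(\cQ X)+C+\cB^*y+S=0,\qquad y\in\cN_\cP(\cB X-b),\qquad S\in\partial\theta(X).
\end{equation}
Put $\bar w:=\nabla h(\cQ\Xb)$ and $H:=\nabla^2h(\cQ\Xb)\succeq0$. Then $\Xb$ solves \eqref{p}, $(\bar y,\bar w,\Sb)$ solves \eqref{d}, and each provides the multipliers for the other. This is the setting of \cite[Theorem 4.4]{YCZ}, except that Robinson's constraint qualification is not assumed. Gaps and critical cones refer to the pairs $(\Xb,\Sb)$ and $(\cB\Xb-b,\bar y)$. In the notation of \cite{CS2018,YCZ}, $\Gamma_\theta(D)=-\psi^*_{(\Xb,D)}(\Sb)$ and $\Gamma_{\theta^*}(Z)=-\varphi^*_{(\Sb,Z)}(\Xb)$.

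We reduce everything to the two implications
\begin{alignat}{2}
\cB^*\eta+Z=0,\quad\eta\in\cC_{\cP^\circ},\quad Z\in\cC_\theta^\circ\quad&\Longrightarrow\quad&&(\eta,Z)=0,\label{ND}\\
H\cQ D=0,\quad\cB D\in\cC_\cP,\quad D\in\cC_{\theta^*}^\circ\quad&\Longrightarrow\quad&&D=0.\label{NP}
\end{alignat}

Since $h$ is finite, differentiable and strictly convex, $\nabla h$ is a homeomorphism of $\Re^d$ onto an open set, with inverse $\nabla h^*$ \cite[Theorem 26.5]{Roc70}. For $e\in\Re^d$ let
\[
\omega(e):=\liminf_{t\downarrow0}\ip e{\nabla h^*(\bar w+te)-\nabla h^*(\bar w)}/t .
\]
This is the term $\ip e{(\nabla h^*)'(\bar w;e)}$ of the dual SOSC in \cite{YCZ} whenever that derivative exists.

\begin{theorem}\label{thD}
Each of the following conditions is equivalent to \eqref{ND}.
\begin{itemize}
\item[\rm(i)] The dual SOSC: $\omega(e)+\Gamma_{\theta^*}(Z)>0$ for all $(\eta,e,Z)\ne0$ such that $\cB^*\eta+\cQ^*e+Z=0$, $\eta\in\cC_{\cP^\circ}$ and $Z\in\cC_{\theta^*}$.
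\item[\rm(ii)] The primal SRCQ: $\{(\cB X,X)\mid X\in\Re^{m\times n}\}+\cC_\cP\times\cC_\theta=\Re^l\times\Re^{m\times n}$.
\end{itemize}
\end{theorem}

\begin{proof}
The premises of \eqref{ND} describe the polar of the cone on the left in (ii), so (ii) is equivalent to \eqref{ND}. For (i), put $a_t:=\nabla h^*(\bar w+te)-\nabla h^*(\bar w)$, which tends to $0$. Then
\begin{equation}\label{mean}
te=H_ta_t,\qquad H_t:=\int_0^1\nabla^2h(\cQ\Xb+\rho a_t)\,d\rho\ \to H .
\end{equation}
With $L:=\|H\|_2+1$ we have $0\preceq H_t\preceq LI$ for small $t$, whence $t^2\|e\|^2\le L\ip{a_t}{H_ta_t}=Lt\ip e{a_t}$. Thus $\omega(e)\ge\|e\|^2/L$, while $\omega(0)=0$. Since $\Gamma_{\theta^*}\ge0$, condition (i) fails exactly when one of its nonzero triples has $e=0$ and $\Gamma_{\theta^*}(Z)=0$. By Proposition \ref{zeros}, this is the failure of \eqref{ND}.
\end{proof}

\begin{theorem}\label{thP}
Each of the following conditions is equivalent to \eqref{NP}.
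\begin{itemize}
\item[\rm(i)] The primal SOSC: $\ip{\cQ D}{H\cQ D}+\Gamma_\theta(D)>0$ for all $D\in\cC_\theta\setminus\{0\}$ with $\cB D\in\cC_\cP$.
\item[\rm(ii)] $\cQ^*H\Re^d+\cB^*\cC_{\cP^\circ}+\cC_{\theta^*}=\Re^{m\times n}$.
\end{itemize}
They imply the dual SRCQ, namely $\cQ^*\Re^d+\cB^*\cC_{\cP^\circ}+\cC_{\theta^*}=\Re^{m\times n}$, and they are equivalent to it if
\begin{equation}\label{hess}
\ip{\cQ D}{H\cQ D}>0\quad\text{whenever }\cQ D\ne0 .
\end{equation}
\end{theorem}

\begin{proof}
Both terms in (i) are nonnegative, and the first vanishes exactly when $H\cQ D=0$. So (i) is equivalent to \eqref{NP} by Proposition \ref{zeros}. The premises of \eqref{NP} describe the polar of the cone on the left in (ii), so (ii) is equivalent to \eqref{NP} as well. Finally, $\cQ^*H\Re^d\subseteq\cQ^*\Re^d$, with equality under \eqref{hess} because then $\ker H\cQ=\ker\cQ$.
\end{proof}

We turn to the KKT mapping. Let ${\rm Prox}_\theta:=(I+\partial\theta)^{-1}$. For $z=(X,y,S)$, define
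\[
F(z)=\begin{bmatrix}F_1(z)\\F_2(z)\\F_3(z)\end{bmatrix}:=
\begin{bmatrix}
\cQ^*\nabla h(\cQ X)+C+\cB^*y+S\\
\cB X-b-\Pi_\cP(\cB X-b+y)\\
X-{\rm Prox}_\theta(X+S)
\end{bmatrix},
\qquad S_{\rm KKT}(r):=\{z\mid F(z)=r\}.
\]
The map $F$ is continuous and its zeros are the solutions of \eqref{kkt}. Hence $S_{\rm KKT}$ is isolated calm at the origin for $\bar z$ if and only if there are $\kappa>0$ and a closed ball $\cV$ of positive radius centered at $\bar z$ with
\begin{equation}\label{eb}
\|z-\bar z\|\le\kappa\|F(z)\|\qquad\forall z\in\cV .
\end{equation}

\begin{theorem}\label{thiso}
The following are equivalent.
\begin{itemize}
\item[\rm(i)] Both \eqref{ND} and \eqref{NP} hold.
\item[\rm(ii)] $S_{\rm KKT}$ is isolated calm at the origin for $\bar z$.
\item[\rm(iii)] $S_{\rm KKT}$ is robustly isolated calm at the origin for $\bar z$.
\end{itemize}
\end{theorem}

\begin{proof}
``(i)$\Rightarrow$(ii)''. If \eqref{eb} fails for all $\kappa$ and $\cV$, there are $z_k=(X_k,y_k,S_k)\to\bar z$ with $t_k:=\|z_k-\bar z\|>0$, $F(z_k)=o(t_k)$ and $(z_k-\bar z)/t_k\to(D,\eta,Z)\ne0$. From $F_1(z_k)=o(t_k)$ we get
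\begin{equation}\label{lin}
\cQ^*H\cQ D+\cB^*\eta+Z=0 .
\end{equation}
The definitions of $F_3$ and $F_2$ give
\[
S_k+F_3(z_k)\in\partial\theta\big(X_k-F_3(z_k)\big),\qquad y_k+F_2(z_k)\in\cN_\cP\big(\cB X_k-b-F_2(z_k)\big).
\]
Write these inclusions as $\Sb+t_kZ_k\in\partial\theta(\Xb+t_kD_k)$ and $\bar y+t_k\eta_k\in\cN_\cP(\cB\Xb-b+t_k\xi_k)$, where $(D_k,Z_k,\xi_k,\eta_k)\to(D,Z,\cB D,\eta)$. By the equality case of \eqref{FY},
\[
\frac{\Delta_\theta(t_kD_k)+\Delta_{\theta^*}(t_kZ_k)+\Delta_\cP(t_k\xi_k)+\Delta_{\cP^\circ}(t_k\eta_k)}{t_k^2}=\ip{D_k}{Z_k}+\ip{\xi_k}{\eta_k}.
\]
By \eqref{lin}, the right side tends to $-\ip{\cQ D}{H\cQ D}\le0$. The four gaps are nonnegative, so each is $o(t_k^2)$, and $H\cQ D=0$. The first two gaps give $D\in\cC_{\theta^*}^\circ$ and $Z\in\cC_\theta^\circ$ by Proposition \ref{key}(i). The last two give $\cB D\in\cC_\cP$ and $\eta\in\cC_{\cP^\circ}$ by \eqref{crit}. Also, \eqref{lin} reduces to $\cB^*\eta+Z=0$. Now \eqref{ND} and \eqref{NP} yield $(D,\eta,Z)=0$, a contradiction.

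``(ii)$\Rightarrow$(i)''. Let $(\eta,Z)$ satisfy the premises of \eqref{ND}. Proposition \ref{key}(ii) gives $S(t)=\Sb+tZ+O(t^2)$ in $\partial\theta(\Xb)$. By \eqref{poly}, $F(\Xb,\bar y+t\eta,S(t))=(O(t^2),0,0)$, so \eqref{eb} forces $(\eta,Z)=0$.

Let $D$ satisfy the premises of \eqref{NP}, and take $X(t)=\Xb+tD+O(t^2)$ in $\partial\theta^*(\Sb)$. At the point $(X(t),\bar y,\Sb)$ we have $F_3=0$, and $F_1=o(t)$ because $H\cQ D=0$. Moreover $F_2=O(t^2)$, since $F_2$ is Lipschitz and vanishes at $(\Xb+tD,\bar y,\Sb)$ by \eqref{poly}. So \eqref{eb} forces $D=0$.

``(ii)$\Rightarrow$(iii)''. Put $\Omega:=\Re^{m\times n}\times\cP^\circ\times\Bn$ and $G(z):=(F_1(z),\,b-\cB X,\,-X)$. Then
\begin{equation}\label{mono}
\ip{G(z)-G(\bar z)}{z-\bar z}=\ip{\nabla h(\cQ X)-\nabla h(\cQ\Xb)}{\cQ X-\cQ\Xb}\ge0 .
\end{equation}
Moreau's identities $\Pi_\cP+\Pi_{\cP^\circ}=I$ and ${\rm Prox}_\theta+\Pi_{\Bn}=I$ \cite[Theorem 31.5]{Roc70} show that
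\[
\Phi(z):=z-\Pi_\Omega(z-G(z))=(F_1(z),-F_2(z),-F_3(z)).
\]
It therefore suffices to solve $\Phi(z)=r$, for all small $r$, in the interior of the ball $\cV$ from \eqref{eb}.

We claim that $\Phi(z)+\mu(z-\bar z)\ne0$ for all $z$ on the boundary of $\cV$ and all $\mu\ge0$. For $\mu=0$ this follows from \eqref{eb}. If it failed for some $\mu>0$, then $\Phi(z)-G(z)$ would be normal to $\Omega$ at $z-\Phi(z)=\bar z+(1+\mu)(z-\bar z)$. Since $-G(\bar z)\in\cN_\Omega(\bar z)$, the monotonicity of $\cN_\Omega$ and \eqref{mono} would give
\[
0\le\ip{\Phi(z)-G(z)+G(\bar z)}{z-\bar z}\le-\mu\|z-\bar z\|^2<0 .
\]
This proves the claim. On the same set of pairs $(z,\mu)$, the function $\|\Phi(z)+\mu(z-\bar z)\|$ is continuous and tends to infinity with $\mu$, uniformly in $z$. So it has a lower bound $\varepsilon>0$.

Let $\|r\|<\varepsilon$. By Brouwer's theorem, $z\mapsto\Pi_\cV(z-\Phi(z)+r)$ has a fixed point $z\in\cV$, that is, $r-\Phi(z)\in\cN_\cV(z)$. On the boundary this would mean $r=\Phi(z)+\mu(z-\bar z)$ with $\mu\ge0$, which is impossible. Hence $z$ is interior and $\Phi(z)=r$.

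The implication (iii)$\Rightarrow$(ii) holds by definition.
\end{proof}

\begin{remark}
The use of equality in \eqref{FY} along a sequence, in the first part, corresponds to the zero-product argument of \cite[Lemma 3.2 and Theorem 3.6]{NP2026}. The last part is a fixed point form of the standard degree argument for monotone variational inequalities \cite{FP2003}.
\end{remark}

We can now state the main theorem. The labels are those of \cite[Theorem 4.4]{YCZ}.

\begin{theorem}\label{main}
Let $\bar z$ solve \eqref{kkt}, and consider the following statements at $\bar z$.
\begin{itemize}
\item[\rm(a)] $S_{\rm KKT}$ is isolated calm, or equivalently robustly isolated calm, at the origin for $\bar z$.
\item[\rm(c)] The primal SOSC and the primal SRCQ hold.
\item[\rm(d)] The primal SOSC and the dual SOSC hold.
\item[\rm(e)] The dual SRCQ and the dual SOSC hold.
\item[\rm(f)] The dual SRCQ and the primal SRCQ hold.
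\end{itemize}
If \eqref{hess} holds, all five statements are equivalent. In general,
\[
{\rm(a)}\Leftrightarrow{\rm(c)}\Leftrightarrow{\rm(d)}\Rightarrow{\rm(e)}\Leftrightarrow{\rm(f)},
\]
and all five are equivalent once $\cQ^*\Re^d$ is replaced by $\cQ^*H\Re^d$ in the dual SRCQ.
\end{theorem}

\begin{proof}
By Theorem \ref{thiso}, both forms of (a) are equivalent to the conjunction of \eqref{ND} and \eqref{NP}. Rewrite \eqref{ND} by Theorem \ref{thD} and \eqref{NP} by Theorem \ref{thP}.
\end{proof}

\begin{remark}
Condition \eqref{hess} is part of the argument in \cite{YCZ}: the proof of Theorem 4.3 there asserts it as a consequence of strict convexity. It also holds whenever the derivative $(\nabla h^*)'(\bar w;\cdot)$, with which the dual SOSC is formulated in \cite{YCZ}, exists on $\Re^d$. Indeed, \eqref{mean} then gives $e=H(\nabla h^*)'(\bar w;e)$ for every $e$, so $H$ is nonsingular.
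\end{remark}

\begin{remark}\label{examples}
Statement (b) of \cite[Theorem 4.4]{YCZ} is (c) with $\cC_\theta$ replaced, in both conditions, by $\cC_\theta^0:=\cC_\theta\cap\Sb^\perp$. We show that (b) cannot be added to Theorem \ref{main} and that \eqref{hess} cannot be dropped.

Take $m=n=d=l=1$, $\cB=1$, $b=1$, $C=-1$ and $\bar z=(1,0,1)$. Then $\theta=|\cdot|$, $\cC_\theta=\Re$, $\cC^0_\theta=\{0\}$, and $F_3(z)=1-S$ near $\bar z$. In each case below $\bar z$ solves \eqref{kkt}, and Robinson's constraint qualification holds because $\cB$ is onto. So all the hypotheses of \cite[Theorem 4.4]{YCZ} are met.
\begin{enumerate}
\item \emph{{\rm(b)} does not imply {\rm(a)}.} Let $\cQ=0$, $h(x)=x^2$ and $\cP=\Re$. The second-order condition in (b) is vacuous and $(1,1)\Re+\Re\times\{0\}=\Re^2$, so (b) holds. But $(X,0,1)$ solves \eqref{kkt} for every $X>0$, so (a) fails.
\item \emph{{\rm(a)} does not imply {\rm(b)}.} Let $\cQ=0$, $h(x)=x^2$ and $\cP=\{0\}$. Near $\bar z$, $F$ is the affine bijection $(y+S-1,\,X-1,\,1-S)$, so (a) holds. But $(1,1)\Re+\{0\}\times\{0\}\ne\Re^2$, so (b) fails.
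\item \emph{Without \eqref{hess}, {\rm(e)} and {\rm(f)} do not imply {\rm(a)}.} Let $\cQ=1$, $h(x)=(x-1)^4$ and $\cP=\Re$. Since $\cQ^*\Re=\cC_\cP=\cC_\theta=\Re$, statement (f) holds, and hence so does (e). But $F(1+t,0,1)=(4t^3,0,0)$ violates \eqref{eb}.
\end{enumerate}
The cone $\cC^0_\theta$ enters \cite{YCZ} through formula (3.12) there, which differentiates ${\rm Prox}_\theta$ as if the level at which it truncates the singular values were constant. In these examples that formula gives the derivative $0$ at $\Xb+\Sb=2$, whereas ${\rm Prox}_\theta(x)=x-1$ near $2$.
\end{remark}

\section{Conclusion}

For problem \eqref{p}, the robust ICKKTM and the primal and dual SOSC and SRCQ are all governed by the two implications \eqref{ND} and \eqref{NP}. Apart from the fact that $\theta$ is a norm, Proposition \ref{zeros} and the proofs in Section 4 use only Proposition \ref{key}. The same characterizations therefore hold for every norm that satisfies this dichotomy. In particular, verifying it for the Ky Fan $k$-norms would give the extension asked for in \cite{YCZ}; we have not done so here.

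\end{document}
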